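# STABLE SELECTION OF EFFICIENT POINTS: SHARP RATES FOR SOLID CONES WITH A BOUNDED BASE

Claude

*Autonomous unpublished manuscript*

We ask whether an efficient point of each vector-valued or set-valued problem can be chosen, from the data of that problem alone, so that the chosen points converge when the data do. The objective space is a separable Banach space ordered by a closed convex cone with a bounded base. The problems have closed upper images, on which a fixed uniformly positive functional is bounded below. Under the hypotheses of Huang's Painlevé-Kuratowski stability theorem, a random choice converges almost surely. For cones with nonempty interior we determine the possible rates in probability, in terms of the Hausdorff distance $\delta$ between upper images. With two criteria the optimal rate is $\delta$. With any finite number of criteria greater than two, the rate $\delta L(\lfloor\log_2(1/\delta)\rfloor)$, with $L\ge1$ nondecreasing, is attainable if and only if $\sum_k L(k)^{-2}<\infty$. In infinite dimension no rate tending to zero is attainable.

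**Key Words: Efficient Point; Painlevé-Kuratowski Convergence; Random Selection; Rate of Convergence; Stability**

## 1. INTRODUCTION

Attouch and Riahi [1] and Huang [2] gave conditions under which every efficient point of a limit problem is a limit of efficient points of the approximate problems. The approximating points are found by starting from the limit point. Someone who has only the approximate problem is not told which of its efficient points to take, and a wrong choice may stay far from the efficient set of the limit. We therefore ask whether there is one rule of choice that converges for all problems, and how fast it can converge.

We have not found this question in the literature. Quantitative results such as those of Bednarczuk [3] give Hölder estimates for efficient sets under containment conditions on the particular problem. Closer in spirit are the Lipschitz algorithms with shared randomness of Kumabe and Yoshida [4] and the soft-max rules of Epasto et al. [5]. These choose approximately optimal elements of finite sets. We adopt the idea of shared randomness, but require exactly efficient points and assume no convexity, smoothness or containment property. The answer changes twice with the dimension: between two and three criteria, and between finitely and infinitely many.

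Some ingredients have precedents. Isolating a minimizer by a perturbation goes back to [6, 7], and Lemma 3.1 is a square-root estimate of the kind used in [8]. The lower bound for three criteria uses corrugations in the manner of Nash [9]. The obstruction in infinite dimension is related to the logarithmic lower bound in [5].

Section 2 fixes the notation, Section 3 contains the theorems and their proofs, and Section 4 records what remains open.

## 2. CONCEPTS AND NOTATIONS

Let $Y$ be a separable real Banach space and $C\ne\{0\}$ a closed convex cone. As in [2], we assume that for some $l\in Y^*$ and $\varepsilon>0$,

$$l(c)\ge\varepsilon\|c\|\qquad(c\in C).\tag{1}$$

Every closed pointed convex cone in finite dimension has this property. The efficient points of $A\subset Y$ form the set $ext_{-C}A=\{y\in A:(y-C)\cap A=\{y\}\}$, and $ext_{-C}(A+C)=ext_{-C}A$. We represent a problem $(E,f)$ or $(E,F)$ by its *upper image* $f(E)+C$ or $F(E)+C$.

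Let $\mathcal D$ be the family of nonempty closed sets $D$ with $D+C=D$ and $\inf l(D)>-\infty$. It contains $A+C$ for every nonempty compact $A$. We write $d$ for the Hausdorff distance. The classical Bishop-Phelps argument gives

$$(y-C)\cap ext_{-C}D\ne\emptyset\qquad(y\in D\in\mathcal D).\tag{2}$$

Indeed, start from $y_0=y$ and let $y_{n+1}$ minimize $l$ on $D\cap(y_n-C)$ to within $2^{-n}$. By (1), these nested closed sets shrink to a point, which is efficient.

*Definition* 2.1 — A sequence $D_n\in\mathcal D$ *approximates* $D\in\mathcal D$ if

(a) $\inf_n\inf l(D_n)>-\infty$;

(b) $D_n\to D$ in the Painlevé-Kuratowski sense;

(c) for each $R$, the efficient points of norm at most $R$ of all the $D_n$ lie in one compact set.

The hypotheses of Theorem 3.1 or 3.2 of [2] imply these conditions for the upper images, by Lemmas 3.1, 3.3 and 3.4 of that paper.

*Definition* 2.2 — A *rule* is a family of $Y$-valued random variables $s(D)$, $D\in\mathcal D$, on one probability space, such that $s(D)\in ext_{-C}D$ almost surely for each $D$.

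*Definition* 2.3 — Let $\rho:(0,1]\to(0,\infty)$. A rule *has rate* $\rho$ if for every $D\in\mathcal D$ and $\alpha>0$ there is $M\ge1$ such that

$$P\big(\|s(D')-s(D)\|>M\rho(\delta)\big)\le\alpha\quad\text{whenever } d(D,D')\le\delta\le1/M.\tag{3}$$

For a nondecreasing $L:\{0,1,2,\dots\}\to[1,\infty)$ we put

$$\rho_L(\delta)=\delta\,L(\lfloor\log_2(1/\delta)\rfloor).$$

For a function $G$ with finite infimum, let $Z_\delta(G)=\{t:G(t)<\inf G+\delta\}$. The random infima and diameters below can be computed over countable sets, so they are measurable. Constants $K$ and $K_D$ may change from line to line.

## 3. STABILITY OF THE SELECTED EFFICIENT POINT

We state the four theorems first and give the proofs afterwards.

***Theorem*** 3.1 — *There is a random Lipschitz function $U:Y\to\mathbb R$ such that, for each $D\in\mathcal D$, the following holds almost surely. For every sequence $D_n$ approximating $D$, the function $U$ has minimizers on each $D_n$ and exactly one minimizer $y$ on $D$. All these points are efficient, and every sequence of minimizers on $D_n$ converges to $y$.*

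***Theorem*** 3.2 — *If $\dim Y=2$, there is a rule with rate $\rho(\delta)=\delta$. More precisely, for each $D\in\mathcal D$ there is $K_D$ such that*

$$P\big(\|s(D')-s(D)\|>t\big)\le K_D\sqrt{d(D,D')/t}\qquad(D'\in\mathcal D,\ 0<t\le1).$$

***Theorem*** 3.3 — *Let $3\le\dim Y<\infty$ and let $L\ge1$ be nondecreasing.*

*(i) If $\sum_kL(k)^{-2}<\infty$, there is a rule with rate $\rho_L$, for which $M$ in (3) does not depend on $D$.*

*(ii) If $\sum_kL(k)^{-2}=\infty$ and $\operatorname{int}C\ne\emptyset$, no rule has rate $\rho_L$, even on the problems with a continuous objective on a fixed plane disc.*

***Theorem*** 3.4 — *If $\dim Y=\infty$, $\operatorname{int}C\ne\emptyset$ and $\rho(\delta)\to0$ as $\delta\to0$, then no rule has rate $\rho$, even on the sets $A+C$ with $A$ compact.*

*Remark* 3.1 : (*i*) For the Pareto order on $\mathbb R^m$, $m\ge3$, a rate of order $\delta\log^\beta(1/\delta)$ is thus attainable exactly when $\beta>1/2$. In no dimension is a rate $o(\delta)$ attainable, as the translates of $C$ show.

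(*ii*) Randomness is necessary when $\dim Y\ge2$ and $e\in\operatorname{int}C$. Take $v\notin\mathbb Re$ and $A_t=\{0,v+te\}$. The only efficient point is $0$ for large $t$, and $v+te$ for large $-t$. Since $0$ is not on the line $v+\mathbb Re$, every deterministic choice jumps.

The first two lemmas produce the function $U$.

*Lemma* 3.1 — Let $G:\mathbb R\to\mathbb R$ be bounded below, let $\Phi:\mathbb R\to\mathbb R^2$ satisfy $|\Phi|\le1$, and let $\xi$ be uniform on the unit disc. Then, for $\tau,\delta>0$,

$$\mathbb E\operatorname{diam}\Phi\big(Z_\delta(G+\tau\langle\xi,\Phi\rangle)\big)\le8\sqrt{\delta/\tau}.$$

PROOF : The function $u(\xi)=\inf(G+\tau\langle\xi,\Phi\rangle)$ is $\tau$-Lipschitz on $\mathbb R^2$. Let $e$ be a coordinate vector and $\sigma>0$. For $t,t'\in Z_\delta$, testing $u(\xi-\sigma e)$ at $t$ and $u(\xi+\sigma e)$ at $t'$ gives

$$\sigma\tau\langle e,\Phi(t)-\Phi(t')\rangle\le2\delta+\big[2u(\xi)-u(\xi+\sigma e)-u(\xi-\sigma e)\big].$$

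The bracket equals $q(\xi-\sigma e)-q(\xi)$, where $q(\xi)=u(\xi+\sigma e)-u(\xi)$ and $|q|\le\sigma\tau$. Its integral along any chord parallel to $e$ is therefore at most $2\sigma^2\tau$, and so is its mean over the disc. Take $\sigma=\sqrt{\delta/\tau}$ and add the bounds for the two coordinates. ∎

Suppose now that $\sum L(k)^{-2}<\infty$. For $j\in\mathbb Z$ put

$$\eta_j=1/L(j)\ \ (j\ge0),\qquad\eta_j=2^{j/2}\ \ (j<0),\qquad\tau_j=2^{-j}\eta_j.$$

Then $\eta_j\le1$, $\sum\eta_j^2<\infty$ and $\tau_{j+1}\le\tau_j/\sqrt2$. Call $h:\mathbb R\to\mathbb R\cup\{+\infty\}$ *admissible* if $h\not\equiv+\infty$ and $h(t)-2|t|$ is bounded below.

*Lemma* 3.2 — There is a random 1-Lipschitz function $W:\mathbb R\to\mathbb R$ with $W(0)=0$ and the following property. For each $\alpha>0$ there is $\gamma>0$ such that, for all admissible $h$ and all $k\in\mathbb Z$,

$$P\big(\operatorname{diam}Z_{\gamma\tau_k}(h+W)>2^{2-k}\big)\le\alpha.\tag{4}$$

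PROOF : We first treat one fixed $\alpha$. Let $0<a\le1/12$, let $\xi_j$ be independent and uniform on the unit disc, and set

$$\Phi_j(t)=(\cos2^jt,\sin2^jt),\qquad w_j=a\tau_j\langle\xi_j,\Phi_j-\Phi_j(0)\rangle,\qquad\Psi=\sum_{j\in\mathbb Z}w_j.$$

The series converges locally uniformly, and $\sum|w_j(t)|\le3a|t|+4a$. Define

$$V(x)=\inf_t[\Psi(t)+|x-t|],\qquad G(t)=\Psi(t)+\inf_x[h(x)+|x-t|].$$

Then $V$ is finite and 1-Lipschitz, and does not involve $h$. The functions $G$ and $G-w_j$ are continuous and coercive, and $\inf(h+V)=\min G$.

*Step 1: isolation.* Conditioning on all the variables except $\xi_j$, Lemma 3.1 gives

$$\mathbb E\operatorname{diam}\Phi_j(Z_\delta(G))\le8\sqrt{\delta/(a\tau_j)}.\tag{5}$$

If $|t-t'|>2^{-k}$, then $1<2^j|t-t'|\le2$ for some $j\le k$, whence $|\Phi_j(t)-\Phi_j(t')|>8/9$. By Markov's inequality,

$$P\big(\operatorname{diam}Z_\delta(G)>2^{-k}\big)\le9\sum_{j\le k}\sqrt{\delta/(a\tau_j)}\le60\sqrt{\delta/(a\tau_k)}.\tag{6}$$

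In particular, $G$ almost surely has a unique minimizer $t^*$.

*Step 2: the slopes at $t^*$ are almost orthogonal.* Put $X_k=w_k'(t^*)$, so that $|X_k|\le a\eta_k$. Fix $|\xi_k|$ and all $\xi_j$ with $j\ne k$, and let $\theta$ be the polar angle of $\xi_k$. The function

$$\theta\mapsto\min_t\big[(G-w_k)(t)+a\tau_k|\xi_k|\cos(2^kt-\theta)\big]$$

is Lipschitz and periodic, and its derivative is $-2^{-k}X_k$ almost everywhere. Hence $\mathbb E(X_k\mid\xi_j,\ j\ne k)=0$.

Let $t_k$ be the least minimizer of $G-w_k$. It does not depend on $\xi_k$. It lies in $Z_{3a\tau_k}(G)$, because the oscillation of $w_k$ is at most $2a\tau_k$. For $j<k$, (5) now yields

$$|\mathbb EX_jX_k|=\big|\mathbb E\big[(w_j'(t^*)-w_j'(t_k))X_k\big]\big|\le8a^2\eta_j\eta_k\sqrt{3\tau_k/\tau_j}\le14a^2\eta_j\eta_k2^{-(k-j)/4}.$$

With $\Psi_k=\sum_{j\le k}w_j$, it follows that $\mathbb E\,\Psi_k'(t^*)^2\le Ka^2\sum\eta_j^2$ for an absolute $K$.

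*Step 3: passage to $V$.* Write $r=2^{-k}$. Choose $a$, and then $\gamma\le1/4$, independently of $h$ and $k$, so that with probability at least $1-\alpha$,

$$|\Psi_k'(t^*)|\le1/4\qquad\text{and}\qquad\operatorname{diam}Z_{\gamma\tau_k}(G)\le r.$$

On this event, let $x\in Z_{\gamma\tau_k}(h+V)$. There is $t$ with

$$h(x)+|x-t|+\Psi(t)<\min G+\gamma\tau_k,\tag{7}$$

and so $|t-t^*|\le r$. Suppose that $|x-t|\ge r$, and move $t$ a distance $r$ towards $x$, to $t'$. We have $|\Psi_k''|\le2a/r$, and the oscillation of $\Psi-\Psi_k$ is at most $2ar$. Thus

$$\Psi(t')-\Psi(t)\le(1/4+6a)r\le3r/4.$$

The left side of (7) drops by at least $r/4\ge\gamma\tau_k$, to a value below $\min G$, which is impossible. Hence $|x-t^*|<2r$, and (4) holds for $V$.

*Step 4: all $\alpha$ at once.* Take independent functions $V_n$ of this kind for $\alpha=2^{-n}$, $n\ge1$, with constants $\gamma_n$. Put $W=\sum2^{-n}(V_n-V_n(0))$. Conditionally on the other summands, $h+W=2^{-n}(\tilde h+V_n)$ with $\tilde h$ admissible. So (4) holds for $\alpha=2^{-n}$ with $\gamma=2^{-n}\gamma_n$. ∎

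PROOF OF THEOREM 3.1 : Fix any $L$ with $\sum L(k)^{-2}<\infty$. Take independent copies $W_i$ of $W$ and norm-one functionals $\lambda_i$, $i\ge1$, separating the points of $Y$. Put $a_i=2^{-i-2}\varepsilon$ and

$$U(y)=l(y)+\frac\varepsilon2\|y\|+\sum_ia_iW_i(\lambda_i(y)).$$

This function has a deterministic Lipschitz constant $K_0\ge1$, and

$$U(y+c)\ge U(y)+\frac\varepsilon4\|c\|\quad(c\in C),\qquad U(y)\ge l(y)+\frac\varepsilon4\|y\|.\tag{8}$$

In particular, its minimizers on any set are efficient.

For $D\in\mathcal D$, the function $h_i(t)=\inf\{U(y)/a_i-W_i(t):y\in D,\ \lambda_i(y)=t\}$ is admissible and does not depend on $W_i$. Moreover $\lambda_i(Z_{a_i\delta}(U|_D))\subset Z_\delta(h_i+W_i)$. By Lemma 3.2,

$$P\big(\operatorname{diam}\lambda_i(Z_{a_i\gamma\tau_k}(U|_D))>2^{2-k}\big)\le\alpha.\tag{9}$$

Since $i$, $k$ and $\alpha$ are arbitrary, $U$ almost surely has at most one minimizer on $D$. Fix such a realization.

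Let $D_n$ approximate $D$. By (b), $\limsup_n\inf_{D_n}U\le\inf_DU$. By (a) and (8), the sets $Z_1(U|_{D_n})$ are then uniformly bounded. By (2) and (8), minimizing sequences on $D_n$ can be taken efficient. So (c) shows that the minima are attained and that all the minimizers lie in one compact set. By (b), every cluster point of a sequence of minimizers belongs to $D$, and it minimizes $U$ there. Uniqueness gives convergence. ∎

PROOF OF THEOREM 3.3 (i) : Use the same $U$, built from the given $L$, with $\lambda_1,\dots,\lambda_m$ a basis of $Y^*$. Let $s(D)$ be its minimizer on $D$, which exists by (8) and is almost surely unique. By (9), for each $\alpha$ there is $\gamma\le1$ such that, for all $D$ and $k$,

$$P\big(\operatorname{diam}Z_{\gamma\tau_k}(U|_D)>K2^{-k}\big)\le\alpha.$$

If $d(D,D')\le\delta\le1$, then $s(D')$ lies within $\delta$ of $Z_{3K_0\delta}(U|_D)$. Let $k$ be the largest integer with $\gamma\tau_k\ge3K_0\delta$. With probability at least $1-\alpha$,

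$$\|s(D')-s(D)\|\le\delta+K2^{-k}.$$

If $k\ge0$, then $k+1\le\log_2(1/\delta)$ and $2^{-k-1}=\tau_{k+1}L(k+1)<3K_0\rho_L(\delta)/\gamma$. If $k<0$, then $\delta>\gamma\tau_0/(3K_0)$, while $k$ is bounded below because $\delta\le1$. In both cases (3) follows, with $M$ independent of $D$. ∎

For two criteria we use a different construction, which controls the whole distribution of the slopes from one scale to the next.

Let $b=400$. A *cell* of level $k\ge0$ is an interval $[nb^{-k},(n+1)b^{-k}]$ with $n\in\mathbb Z$. It has $b$ *children* of level $k+1$. For a 1-Lipschitz $g:\mathbb R\to\mathbb R$, let $p(I)\in[-1,1]$ be the slope of the chord of $g$ over $I$. It is the mean of the slopes of the children. A random cell $I$ is *balanced* for $g$ if

$$\mathbb E(p(I)-a)_+\le(1-a)_+^2\qquad(a\in\mathbb R).\tag{10}$$

It suffices to check (10) for $a\ge1/2$, since for $a<1/2$ the left side is then at most $3/4-a\le(1-a)^2$. Letting $a\uparrow1$ shows that (10) forces $p(I)<1$ almost surely.

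*Lemma* 3.3 — There is a way of choosing a child $\hat I$ of a random cell $I$ of level $k$, using only $g$, the law and the value of $I$, and an independent auxiliary variable $\omega$, with the following properties.

(i) If $I$ is balanced for $g$, so is $\hat I$.

(ii) Apply it to $(g,I)$ and $(g',I')$ with the same $\omega$, independent of $(I,I')$. If the slopes of $g$ and $g'$ on all cells of level $k+1$ differ by at most $\theta>0$, then

$$P(\hat I\ne\hat I')\le5P(I\ne I')+K\sqrt\theta$$

with an absolute $K$.

PROOF : Let $\omega=(\beta,\zeta,\nu)$ have independent components, uniform on $[1/2,1]$, $[0,1]$ and $\{1,\dots,b\}$ respectively. Put $X=p(I)$, and let $X-\Delta$ be the least slope of a child. The events

$$\Omega_r=\{r<\beta\Delta\le2r\},\qquad r=1,\tfrac12,\tfrac14,\dots,$$

partition $\{\Delta>0\}$. On $\Omega_r$, all slopes of children lie within $4br$ of $X$. Let $t_r\in[-\infty,\infty)$ be the least threshold for which

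$$A_r=\Omega_r\cap\{X+r\zeta>t_r\}\quad\text{satisfies}\quad P(A_r)=\min\{P(\Omega_r),\,36b^2r\}.$$

It exists because $X+r\zeta$ has no atoms. On $\bigcup A_r$, take the leftmost child with slope at most $X-\beta\Delta$. Elsewhere take the $\nu$-th child. Write $\hat X=p(\hat I)$.

(i) Fix $a$. Call $r$ *critical* if $P(\Omega_r\setminus A_r,\ X>a-4br)>0$. If no $r$ is critical, then $(\hat X-a)_+\le(X-a)_+$ almost surely. Otherwise let $r$ be the largest critical value, put $H=6br$, and set

$$\varphi(x)=\tfrac12(x-a+H)_++\tfrac12(x-a-H)_+\ \ge\ (x-a)_+.$$

We claim that

$$\mathbb E\big((\hat X-a)_+\mid I,\beta,\zeta\big)\le\varphi(X)-r\,1_{A_r}.\tag{11}$$

There are four cases.

- On $\{\Delta=0\}$, and on $A_{r'}$ with $r'\ne r$, we have $\hat X\le X$.
- On $\Omega_{r'}\setminus A_{r'}$ with $r'>r$, we have $\hat X\le a$ almost surely.
- On $\Omega_{r'}\setminus A_{r'}$ with $r'\le r$, the step $\hat X-X$ has conditional mean zero and modulus at most $H$, so convexity applies.
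- On $A_r$ we have $\hat X<X-r$. Criticality gives $t_r>a-4br$, so also $X>a-5br$. Hence $\varphi(X)\ge\max\{X-a,\,br/2\}\ge(\hat X-a)_++r$.

This proves (11). Criticality also gives $rP(A_r)=36b^2r^2=H^2$. By (10) and (11),

$$\mathbb E(\hat X-a)_+\le\tfrac12(1-a+H)_+^2+\tfrac12(1-a-H)_+^2-H^2\le(1-a)_+^2.$$

(ii) Put $\sigma=\sqrt\theta$. We may assume $\sigma\le1/100$. On $\{I=I'\}$ we have $|X-X'|\le\theta$ and $|\Delta-\Delta'|\le2\theta$. Let

$$B=\{I\ne I'\}\cup\bigcup_{r\ge\sigma}(\Omega_r\triangle\Omega_r').$$

On $B\cap\{I=I'\}$ we have $\Delta\ge\sigma/2$, and $\beta\Delta$ is within $2\theta$ of a power of two. Given $I$, at most two such powers are possible, and $\beta\Delta$ is uniform on an interval of length at least $\sigma/4$. Thus $P(B)\le P(I\ne I')+32\sigma$.

Let $r\ge\sigma$, and suppose that $t_r\le t_r'$. On $(A_r'\setminus A_r)\setminus B$, the event $\Omega_r$ occurs and $t_r-\theta<X+r\zeta\le t_r$. Therefore

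$$P(A_r'\setminus A_r)\le P(B\cap\Omega_r')+\sigma P(\Omega_r).$$

Also $P(A_r)-P(A_r')\le P(\Omega_r\setminus\Omega_r')\le P(B\cap\Omega_r)$. These two estimates give

$$P(A_r\triangle A_r')\le2P(B\cap\Omega_r)+2P(B\cap\Omega_r')+2\sigma\big(P(\Omega_r)+P(\Omega_r')\big),$$

and by symmetry the same bound holds when $t_r'\le t_r$. Its sum over $r\ge\sigma$ is at most $4P(B)+4\sigma$. The events $A_r$ and $A_r'$ with $r<\sigma$ have total probability at most $144b^2\sigma$.

Outside all these events and $\{I\ne I'\}$, either both choices use $\nu$, or $A_r\cap A_r'$ occurs with $r\ge\sigma$. In the second case $\Delta>\sigma$, and the choices can differ only if $X-\beta\Delta$ is within $4\theta$ of the slope of a child. This has probability at most $16b\sigma$. Adding the bounds proves (ii). ∎

PROOF OF THEOREM 3.2 : By (1), there are linear coordinates $(x,z)$ with $z=l$ and $z\ge2|x|$ on $C$. We may use the norm $|x|+|z|$. For $D\in\mathcal D$ put

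$$g(x)=\min\{z'+|x-x'|:(x',z')\in D\},\qquad S=\{x:(x,g(x))\in D\}.$$

The function $g$ is 1-Lipschitz and bounded below, and $S$ is closed. For $x\in S$ the point $(x,g(x))$ is efficient. Indeed, if subtracting $(c_1,c_2)\in C$ leaves it in $D$, then $2|c_1|\le c_2\le|c_1|$.

If $(x',z')$ attains the minimum defining $g(x)$, then $x'\in S$ and $g(x)-g(x')=|x-x'|$. Applying this at the common endpoint of a cell $I$ and its right neighbour $J$ gives

$$p(I)<1\ \text{ and }\ p(J)>-1\quad\Longrightarrow\quad(I\cup J)\cap S\ne\emptyset.\tag{12}$$

We construct neighbours $I_k,J_k$ of level $k$, balanced for $g$ and $-g$ respectively. All auxiliary variables are independent, and the same ones are used for every $D$. Let $T_k$ be uniform on $[1/4,1/2]$.

At level $0$, let $\hat I$ be the first cell to the left of $0$ with $p\le T_0$, and $\hat J$ the first cell to the right of $0$ with $p\ge-T_0$. Both lie within $4(g(0)-\inf g)+1$ of $0$. At level $k\ge1$, obtain $\hat I$ from $(g,I_{k-1})$ and $\hat J$ from $(-g,J_{k-1})$ by Lemma 3.3. In either case $\hat I$ lies to the left of $\hat J$, and they are balanced for $g$ and $-g$.

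Now close the gap. Let $I_k$ be the rightmost cell strictly between $\hat I$ and $\hat J$ with $p\le T_k$, or $\hat I$ if there is none. Let $J_k$ be its right neighbour. Then $I_k=\hat I$ or $p(I_k)\le1/2$, and $J_k=\hat J$ or $p(J_k)>0$. So both cells are still balanced.

The intervals $I_k\cup J_k$ decrease to a point $x$, which belongs to $S$ almost surely by (12). Set $s(D)=(x,g(x))$.

Let $0<\delta=d(D,D')<\infty$ and $e_k=P(I_k\ne I_k')$. Since $|g-g'|\le\delta$, slopes of level $k$ differ by at most $\theta_k=2\delta b^k$. A comparison of such a slope with $\pm T_k$ has different outcomes for $g$ and $g'$ with probability at most $\min\{1,4\theta_k\}\le2\sqrt{\theta_k}$. The number of relevant comparisons is bounded in terms of $D$ at level $0$, and by $2b$ afterwards. With Lemma 3.3 this gives

$$e_0\le K_D\sqrt\delta,\qquad e_k\le10e_{k-1}+K\,20^k\sqrt\delta.$$

Hence $e_k\le K_D\sqrt{\delta b^k}$. If $I_k=I_k'$, then $\|s(D)-s(D')\|\le4b^{-k}+\delta$. We may assume $\delta\le t/2$, and taking the least $k$ with $8b^{-k}\le t$ gives the stated estimate. The choice $t=M\delta$ gives (3). ∎

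For the negative results we first make the rate locally uniform.

*Lemma* 3.4 — Let $\mathcal H$ be a nonempty complete metric space and $h\mapsto D_h\in\mathcal D$ a 1-Lipschitz map. Suppose that a rule has rate $\rho$ on the family $\{D_h\}$. Then for each $\alpha>0$ there are $M\ge1$ and a nonempty open set $O\subset\mathcal H$ such that

$$P\big(\|s(D_h)-s(D_{h'})\|>M\rho(\delta)\big)\le\alpha$$

whenever $h,h'\in O$ and $\operatorname{dist}(h,h')<\delta\le1/M$.

PROOF : Let $\mathcal H_n$ be the set of $h$ at which (3) holds with $n$ and $\alpha/2$ in place of $M$ and $\alpha$. These sets cover $\mathcal H$, so by Baire's theorem some $\mathcal H_n$ is dense in a nonempty open set $O$. Compare $h$ and $h'$ with a point of $\mathcal H_n$ within $\delta$ of both, and take $M=2n$. ∎

PROOF OF THEOREM 3.3 (ii) : Suppose that a rule has rate $\rho_L$. Rounding $L$ up, we may assume that its values are powers of two. We add ripples that are too small for the rule to avoid, and show that they make the chosen point inefficient.

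*Step 1: the family of problems.* Take $e\in\operatorname{int}C$ with $\|e\|=1$, and an injective linear map $J:\mathbb R^2\to\ker l$ with $e+Jx\in C$ for $|x|\le1$. Let $E$ be the disc $|x|\le4$. Let $\mathcal H$ be the closed unit ball about $|x|^2$ in the space of continuous functions on $E$. Put

$$f_h(x)=Jx+h(x)e,\qquad D_h=f_h(E)+C.$$

Then $s(D_h)=f_h(x_h)$, where $x_h$ is a fixed linear function of $s(D_h)$. Efficiency implies $h(x)\ge h(x_h)-|x-x_h|$ on $E$. Taking $x=0$ gives $|x_h|\le2$, and therefore

$$|\nabla h(x_h)|\le1\quad\text{almost surely, if $h$ is smooth.}\tag{13}$$

Put $\chi=161^2$. Lemma 3.4 provides $M\ge1$ and a ball contained in $\mathcal H$, centred at a polynomial $h_0$, on which

$$P\big(|x_h-x_{h'}|>M\rho_L(\delta)\big)\le\frac1{2\chi}\quad\text{if }\|h-h'\|_\infty<\delta\le1/M.\tag{14}$$

*Step 2: the scales.* Fix $\phi\in C_c^\infty((-1,1)^2)$ with $\phi(v)=v_2$ on $[-1/2,1/2]^2$. Choose $\Lambda\ge1$ with $|\phi|,|\partial_i\phi|\le\Lambda$ and $|\partial_v\partial_2\phi|\le\Lambda\|v\|_\infty$, and put $\kappa=1/(8\Lambda\chi)$. For integers $n_1<n_2<\cdots$ we now write

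$$\tau_k=2^{-n_k},\qquad\eta_k=\frac1{36\Lambda ML(n_k)},\qquad r_k=\frac{\tau_k}{\eta_k}.$$

The integers can be chosen so that

$$\sum_k\eta_k^2=\infty,\qquad\frac{r_{k+1}}{\eta_{k+1}^2}\le\frac{\kappa^2}{27\Lambda^2}\,\frac{r_k}{\eta_k^2}.\tag{15}$$

Indeed, take an integer $q$ with $2^{-q}\le\kappa^2/(27\Lambda^2)$. From each block $\{n:L(n)=2^i\}$, discard the first $3i+q$ integers and keep every $q$-th of the rest, beginning with the first. The sum still diverges, because $\sum_i(3i+q)4^{-i}<\infty$. The quantity $2^{-n}L(n)^3$, which is proportional to $r/\eta^2$, falls by a factor of at least $2^q$ between consecutive kept integers. By omitting initial terms, we may make $\tau_1$ and $r_1/\eta_1^2$ as small as we wish.

*Step 3: the ripples.* We construct smooth functions $h_k=h_{k-1}+\psi_k$. Put $u_k=2\partial_2h_k$ and

$$T_x^kv=\big(\kappa\eta_kv_1,\ v_2-u_{k-1}(x)v_1\big),\qquad N_x^k(v)=\|T_x^kv\|_\infty.$$

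We maintain the estimate

$$|u_{k-1}(y)-u_{k-1}(x)|\le\frac{\kappa\eta_k}{r_k}N_x^k(y-x)\qquad(x,y\in E).\tag{16}$$

For $k=1$ it holds once $r_1/\eta_1^2$ is small, because $u_0$ is bounded and Lipschitz on $E$, and hence $|v|\le KN_x^1(v)/(\kappa\eta_1)$.

Assume (16), drop the index $k$, and write $u=u_{k-1}$. Let $B_z(t)=\{x\in E:N_z(x-z)\le t\}$. By (16),

$$x\in B_z(r)\quad\Longrightarrow\quad|u(x)-u(z)|\le\kappa\eta\ \text{ and }\ \tfrac12N_z\le N_x\le2N_z.\tag{17}$$

For $z$ in $S=\{x\in E:|\nabla h_{k-1}(x)|\le1\}$ we have $N_z\le3|\cdot|$. Choose points $z_1,z_2,\ldots\in S$ successively, each outside the earlier sets $B_{z_j}(r/4)$. They are $r/12$-separated, so the process ends with a finite cover of $S$.

If $B_{z_j}(r)$ meets $B_{z_i}(r)$, then by (17) the two norms agree within a factor $4$, and $N_{z_i}(z_j-z_i)\le5r$. For fixed $i$, these centres $z_j$ are $r/16$-separated in the norm $N_{z_i}$. Comparing areas shows that there are at most $\chi$ of them, including $z_i$. We can therefore colour the centres with $\chi$ colours so that the sets $B_z(r)$ of each colour are disjoint. By (13), some colour class $Z$ satisfies

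$$P\Big(x_{h_{k-1}}\in\bigcup_{z\in Z}B_z(r/4)\Big)\ge1/\chi.\tag{18}$$

Define

$$\psi_k(x)=\tau\sum_{z\in Z}\phi\big(T_z(x-z)/r\big),\qquad\Gamma_k=\bigcup_{z\in Z}B_z(r/2).$$

On $E$ we have $|\psi_k|\le\Lambda\tau$ and $|\partial_2\psi_k|\le\Lambda\eta$. For small $\tau_1$, all the $h_k$ thus stay in the ball where (14) applies.

To propagate (16), we claim that

$$|\partial_2\psi_k(y)-\partial_2\psi_k(x)|\le4\Lambda(\eta/r)N_x(y-x).$$

This is immediate if $N_x(y-x)\ge r$. Otherwise (17) gives $N_z\le4N_x$ for every $B_z(r)$ that meets the segment $[x,y]$, and we integrate along that segment. Next, $|u_k-u_{k-1}|\le2\Lambda\eta_k$ and $\eta_{k+1}\le\eta_k$ give $N_x^k\le3\Lambda\eta_k(\kappa\eta_{k+1})^{-1}N_x^{k+1}$. Consequently

$$|u_k(y)-u_k(x)|\le\frac{9\Lambda\eta_k}{r_k}N_x^k(y-x)\le\frac{27\Lambda^2\eta_k^2}{\kappa r_k\eta_{k+1}}N_x^{k+1}(y-x).$$

By (15), this implies (16) for $k+1$.

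*Step 4: the contradiction.* Put $H_k=\partial_1h_k+(\partial_2h_k)^2$. On $B_z(r)$ with $z\in Z$, evaluating the derivatives of $\phi$ at $T_z(x-z)/r$, we find

$$H_k-H_{k-1}=\kappa\eta^2\partial_1\phi+\eta\,(u(x)-u(z))\,\partial_2\phi+\eta^2(\partial_2\phi)^2.$$

The difference vanishes elsewhere in $E$. By (17),

$$H_k-H_{k-1}\ge\eta_k^2\Big(1_{\Gamma_k}-\frac1{4\chi}\Big).\tag{19}$$

Fix $n$. For $k\le n$ we have $\|h_n-h_{k-1}\|_\infty<3\Lambda\tau_k\le1/M$, provided $\tau_1$ is small, and

$$M\rho_L(3\Lambda\tau_k)\le3\Lambda ML(n_k)\tau_k=r_k/12.$$

Hence (14), (18) and $N_z\le3|\cdot|$ give $P(x_{h_n}\in\Gamma_k)\ge1/(2\chi)$. Summing (19) at $x_{h_n}$ and using (13), we obtain

$$2\ \ge\ \mathbb E\,H_n(x_{h_n})\ \ge\ \min_EH_0+\frac1{4\chi}\sum_{k\le n}\eta_k^2.$$

For large $n$ this contradicts (15). ∎

PROOF OF THEOREM 3.4 : Suppose that such a rule exists. Apply Lemma 3.4 with $\alpha=1/4$ to the space of nonempty compact sets $A\subset Y$, with $D_A=A+C$. The resulting open set $O$ contains a finite set $A_0$.

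Take $e\in\operatorname{int}C$ with $\|e\|=1$. By Riesz's lemma there is a bounded, uniformly separated sequence $v_i\in\ker l$ with $e+v_i-v_j\in C$ for all $i,j$. For an array $g=(g_{a,i})$ with entries in $\{0,\dots,n\}$, put

$$A(g)=\{a+tv_i+(t/n)g_{a,i}\,e:\ a\in A_0,\ 1\le i\le N\}.$$

Fix $t>0$ small. Then all these sets lie in $O$. Moreover, points with different labels $(a,i)$ are at least some $c>0$ apart, even when they come from different arrays, and $c$ does not depend on $n$ or $N$.

Choose $n$ so that $\delta=2t/n$ satisfies $\delta\le1/M$ and $M\rho(\delta)<c$. Let $\iota(g)$ be the label of the point chosen in $A(g)$. Then

$$P(\iota(g)\ne\iota(g'))\le1/4\quad\text{whenever }\|g-g'\|_\infty\le1.\tag{20}$$

Consider the Markov chain on $\{0,\dots,n\}$ that moves up with probability $4/5$ and down with probability $1/5$, staying put when the move is impossible. It is reversible for the law proportional to $4^j$. Independently of the rule, draw the entries of $g$ independently from this law, and obtain $g'$ by one independent step in each entry. The pairs $(g,g')$ and $(g',g)$ have the same distribution.

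For large $N$, with probability at least $9/10$ every $a\in A_0$ has an entry $g_{a,i}=0$. In that case no point with entry $n$ is efficient. Writing $\iota=\iota(g)$, we deduce

$$P(g'_\iota=g_\iota+1)\ge\tfrac9{10}\cdot\tfrac45=\tfrac{18}{25},\qquad P(g'_\iota=g_\iota-1)\le\tfrac15.$$

By symmetry, the intersections of these two events with $\{\iota(g)=\iota(g')\}$ have equal probability. With (20) this gives $18/25-1/4\le1/5$, which is false. ∎

## 4. CONCLUSIONS

Under the Painlevé-Kuratowski hypotheses of [2], efficient points of the approximate problems can be chosen to converge almost surely without knowledge of the limit. For cones satisfying (1) and having nonempty interior, the attainable rates in probability are governed by the dimension. The rate is linear for two criteria. For three or more, finite in number, the rate $\rho_L$ is attainable exactly when $\sum L(k)^{-2}<\infty$. In infinite dimension there is no rate tending to zero.

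The positive results do not need an interior point of $C$. The negative results use one, and they use nonconvex problems. In dimension at least three, we have not determined the optimal rates for cones with empty interior or for convex problems.
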